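# The Price of Lost Factors in Robust Distributed Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust message passing stores a prior in a sensor network as a collection of clique marginals. When nodes fail, some marginals disappear, and the survivors reason with an approximate prior assembled from the rest. We ask how much accuracy this costs. Suppose that $n$ sensors survive, each with unit Gaussian noise, and that $r\le n$ marginals are lost. For discrete priors of bounded width, the total squared error exceeds that of exact inference by $O(\sqrt{rn})$, with no assumption on mixing or signal strength. No algorithm achieves a better exponent for all widths: for every $\varepsilon>0$, there are binary models of constant width on which the cost is $\Omega(r(n/r)^{1/2-\varepsilon})$. For Gaussian priors the cost is at most $5/4$ per severed variable, independently of $n$, and this constant is sharp. The main tool is an inequality of independent interest: if two hidden Markov trees are at Kullback–Leibler divergence $D$, then denoising with the wrong one costs $O(\sqrt{n(1+D)}+D)$.

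## 1 Introduction

A sensor network that stores its probability model in pieces can lose part of that model whenever a node dies. Paskin and Guestrin [1] showed that sum–product message passing can then give useless estimates. Their remedy, **robust message passing**, distributes the clique marginals of a junction tree in place of arbitrary potentials. If a marginal is missing, the remaining ones are joined by assuming conditional independence across the gap.

The guarantee in [1] is qualitative: beliefs are exact for a model that makes extra independence assumptions. The experiments there suggest more, since the error of the network grows slowly as factors are lost. This raises the question of whether the algorithm has the following property.

**Property (Graceful Degradation).** *If the number of lost factors is a vanishing fraction of the number of surviving sensors, then the excess squared error per sensor vanishes, uniformly over priors of a given width and alphabet size.*

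There is reason for doubt. Correlations need not decay, so one missing factor can affect every node. False independence assumptions also count evidence twice, and the overconfidence from many gaps can accumulate at one variable.

The earlier work known to us does not settle the question. Later algorithms for sensor networks address the consistency and convergence of beliefs [2, 3]. The error bounds of [4, 5] depend on mixing rates or on the strength of the potentials. The closest result is Verdú's formula [6]: the excess error caused by a wrong prior, integrated over all signal-to-noise ratios, is twice the Kullback–Leibler divergence. A network operates at one noise level, however, and the integrand can have a tall, narrow peak. Bounds at a single noise level use the $\chi^2$ divergence [7], which can be exponential in the number of lost factors, or a small Hellinger distance between mixtures of fixed dimension [8, 9].

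In this paper we prove graceful degradation and find its rate. The total cost of $r$ lost factors is linear in $r$ for Gaussian priors (Proposition 2). For discrete priors it obeys a square-root law (Proposition 7), which follows from a counterpart of Verdú's formula at a fixed noise level (Proposition 6). We then use polar codes to show that the square root is unavoidable (Proposition 10), so that a single lost table on two bits can cost $n^{1/2-\varepsilon}$. Without a bound on the width, graceful degradation is impossible (Proposition 11).

## 2 The lost factor problem

The environment variables have a prior $P$ that factorizes over the cliques of an **external junction tree** $\mathcal T$ of width $w$, so each clique has at most $w+1$ variables. The prior is either **discrete**, with at most $v$ values per variable, or a nondegenerate **Gaussian**, which we take to be centered. Cliques need not be maximal; any clique can be made maximal by giving it a private independent variable.

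After some nodes fail, the marginals of $r$ cliques are **lost**, and the others **survive**. There remain $n$ sensors, and sensor $i$ reads
$$Y_i=T_i+N_i .$$
The $N_i$ are standard Gaussians, independent of each other and of the environment. The **signal** $T_i$ is a known real function of one surviving clique, and is linear in the Gaussian case. This reflects the requirement in [1] that a node store the marginal covering the parents of its measurement. We assume that the survivors are connected and that their messages have converged. In a partitioned network, the results apply to each part.

Write $f_P(y)=\mathbb E_P[T\mid Y=y]$. The **regret** of an estimate $\hat T(Y)$ is its total excess error over exact inference from the same measurements:
$$\mathbb E_P\|\hat T-T\|^2-\mathbb E_P\|f_P(Y)-T\|^2=\mathbb E_P\|\hat T-f_P(Y)\|^2 .$$
We write $R(P,Q)$ for the regret of $f_Q(Y)$, the posterior mean under another prior $Q$. A **rule** is any estimate computed from $\mathcal T$, the signal functions, the surviving marginals and $Y$. Logarithms are natural.

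**Example 1 (sensor calibration).** In the experiments of [1], $T_i$ is a temperature and $N_i$ is the unit-variance bias of a thermometer. The regret divided by $n$ is the expected difference between the squared RMS errors of distributed and centralized inference. □

## 3 Flattening the surviving factors

Root $\mathcal T$, and list the surviving cliques so that ancestors come first. For a surviving clique $\mathbf C$, let $\mathbf S_{\mathbf C}$ be its intersection with its parent in $\mathcal T$, whether or not the parent survives. At the root this set is empty. Let $\mathbf U_{\mathbf C}$ be the union of the earlier surviving cliques, and let $\mathbf V$ be the union of all of them. The running intersection property gives $\mathbf C\cap\mathbf U_{\mathbf C}\subseteq\mathbf S_{\mathbf C}$.

We call the variables in the sets $\mathbf S_{\mathbf C}\setminus\mathbf U_{\mathbf C}$ **severed**, and write $s$ for their number. Each lies in a lost clique, so $s\le(w+1)r$. The sets $\mathbf S_{\mathbf C}\setminus\mathbf U_{\mathbf C}$ and $\mathbf C\setminus\mathbf S_{\mathbf C}$ together partition $\mathbf V$.

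**Definition 1.** *If the surviving cliques can be arranged in a junction tree, with separators $\mathbf S$, their* **canonical flattening** *is*
$$Q_*=\prod_{\mathbf C}P(\mathbf C)\Big/\prod_{\mathbf S}P(\mathbf S).$$
*In all cases, their* **top-down flattening** *is*
$$Q_\downarrow=\prod_{\mathbf C}P(\mathbf C\setminus\mathbf U_{\mathbf C}\mid \mathbf C\cap\mathbf U_{\mathbf C}).$$

Here $0/0=0$, and conditionals on null events are chosen arbitrarily.

When $Q_*$ exists, the surviving factors are exactly its clique marginals. Robust message passing then converges to the posterior under $Q_*$, by its global correctness [1, Proposition 5]. Otherwise the flattening in [1] can depend on the order in which factors are combined. In that case we use $Q_\downarrow$, which applies the combination rule of [1] in top-down order.

**Proposition 1.** *Let $Q$ be either flattening.*

(a) *$Q$ is a product of functions of surviving cliques.*

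(b) *Under both $P$ and $Q$, the law of $\mathbf C\setminus\mathbf S_{\mathbf C}$ given $\mathbf U_{\mathbf C}\cup\mathbf S_{\mathbf C}$ is $P(\mathbf C\setminus\mathbf S_{\mathbf C}\mid\mathbf S_{\mathbf C})$, for every surviving $\mathbf C$.*

(c) *In the discrete case, $D(P(\mathbf V)\,\|\,Q)\le s\log v$.*

(d) *In the Gaussian case, the covariances of $\mathbf V$ satisfy $\operatorname{tr}(\Sigma_Q^{-1}\Sigma_P)=|\mathbf V|$.*

*Proof.* Part (a) is immediate. Part (b) holds for $Q_\downarrow$ by construction. It holds for $P$ and $Q_*$ because both factorize over $\mathcal T$ and have the marginal $P(\mathbf C)$.

For (c), with entropies taken under $P$,
$$-\mathbb E_P\log Q_\downarrow=\sum_{\mathbf C}H(\mathbf C\setminus\mathbf U_{\mathbf C}\mid\mathbf C\cap\mathbf U_{\mathbf C})\le s\log v+\sum_{\mathbf C}H(\mathbf C\setminus\mathbf S_{\mathbf C}\mid\mathbf S_{\mathbf C}).$$
The last sum is at most $H(\mathbf V)$, by (b) and the chain rule. This proves the bound for $Q_\downarrow$. Since $Q_*$ and $P$ agree on surviving cliques, (a) gives
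$$\mathbb E_P\log Q_\downarrow=\mathbb E_{Q_*}\log Q_\downarrow\le\mathbb E_{Q_*}\log Q_*=\mathbb E_P\log Q_*,$$
which proves it for $Q_*$.

For (d), consider the mean under $P$ of $x^\top\Sigma_Q^{-1}x$. For $Q_\downarrow$, this form is a sum of $|\mathbf V|$ squared standardized regression residuals of $P$. For $Q_*$, it is a sum of functions of surviving cliques, so it has the same mean under $P$ as under $Q_*$. In both cases the mean is $|\mathbf V|$. □

## 4 Graceful degradation

### 4.1 A simple case: Gaussian priors

For Gaussian priors, a single lost factor can make the divergence between $P$ and $Q$ arbitrarily large. The regret is bounded nonetheless.

**Proposition 2.** *For a Gaussian prior and either flattening, $R(P,Q)\le\frac54 s$.*

*Proof.* Let $X$ be the vector of variables in $\mathbf V$, and write $T=AX$ and $\Lambda=\Sigma_Q^{-1}$. By Proposition 1(b), the residuals of the sets $\mathbf C\setminus\mathbf S_{\mathbf C}$ on their separators have the same joint law under $P$ and $Q$. Hence the quadratic form $\Sigma_P-\Sigma_Q$ vanishes on a subspace of codimension $s$, and it has at most $s$ negative eigenvalues.

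Let $\rho=\mathbb E_Q\|f_Q(Y)-T\|^2=n-\operatorname{tr}(I+A\Sigma_QA^\top)^{-1}$. This is the error that the network believes it has. We can write $\Sigma_Q\preceq\Sigma_P+L$ with $L\succeq0$ of rank at most $s$. So $\rho$ exceeds the error of exact inference by at most
$$\operatorname{tr}\left[(I+A\Sigma_PA^\top)^{-1}-(I+A(\Sigma_P+L)A^\top)^{-1}\right]\le s,$$
because the matrix in brackets lies between $0$ and $I$ and has rank at most $s$.

Next, $f_Q(Y)-T=A(\Lambda+A^\top A)^{-1}(A^\top N-\Lambda X)$. Therefore the true error of $f_Q$ is $\rho+\operatorname{tr}(JE)$, where
$$E=\Lambda^{1/2}\Sigma_P\Lambda^{1/2}-I,\qquad J=\Omega(I+\Omega)^{-2},\qquad \Omega=\Lambda^{-1/2}A^\top A\Lambda^{-1/2}.$$
As in the usual bias bound for ridge regression, $0\preceq J\preceq I/4$. The matrix $E$ has at most $s$ negative eigenvalues, each greater than $-1$. Its trace is zero by Proposition 1(d), so its positive eigenvalues sum to at most $s$. Thus $\operatorname{tr}(JE)\le s/4$. □

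**Example 2 (the constant is sharp).** Let $\xi_1,\dots,\xi_k$ be a Gaussian Markov chain with unit variances, and let $X_0\sim\mathcal N(0,a^2)$ be independent of it. Take the junction tree
$$\{X_0,\xi_1\}-\{X_0,\xi_1,\xi_2\}-\{X_0,\xi_2\}-\dots-\{X_0,\xi_k\},$$
and lose the triples. Then $s=k-1$, and $Q$ makes the $\xi_i$ independent. The signals are $T_0=X_0$ and $T_i=a(X_0+\sqrt k\,\xi_i)$.

First let the correlations of the chain tend to one, so that all $\xi_i$ equal some $\xi$. The signal then lies in a plane, and exact inference has error at most $2$. Under $Q$, the precision matrix $\Lambda_T$ of $T$ has quadratic form $T_0^2/a^2+\sum_{i\ge1}(T_i/a-T_0)^2/k$. As $a\to\infty$, the error $(I+\Lambda_T)^{-1}(N-\Lambda_TT)$ of $f_Q$ tends in mean square to
$$\big((N_0+\sqrt k\,\xi)/2,\;N_1,\dots,N_k\big).$$
The limiting regret is at least $k+(k+1)/4-2=\frac54s-\frac12$. □

**Example 3 (every rule pays $\Omega(r)$).** Take $r$ independent Gaussian pairs with unit variances and correlations $\pm\frac12$, and measure every variable. Lose the pair marginals and keep the singletons. The measurements do not determine the signs, and the posterior mean of a pair depends on its sign. Averaged over random signs, every rule therefore has regret at least a positive constant per pair. □

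### 4.2 Comparing two priors

Now let $P$ and $Q$ be finitely supported priors on $m$ signals, and let $p$ and $q$ be the densities of $Y$. Tweedie's formula $f_P(y)=y+\nabla\log p(y)$ gives
$$G(y):=\|f_P(y)-f_Q(y)\|^2=\|\nabla\log p(y)-\nabla\log q(y)\|^2 .$$
The regret is $\int pG$. It is easier to integrate $G$ against $\sqrt{pq}$, which has total mass at most one.

**Proposition 3.** *For any such $P$ and $Q$,*
$$\int\sqrt{pq}\;G\le4\sqrt{2m},\qquad\int\sqrt{pq}\;e^{G/16}\le2^{m/2}.$$

*Proof.* Differentiation gives
$$\Delta\sqrt{pq}=\sqrt{pq}\left(\frac{\Delta p}{2p}+\frac{\Delta q}{2q}-\frac G4\right).$$
The left side integrates to zero, since $\sqrt{pq}$ and its derivatives have Gaussian decay. Let $W=\|N\|^2-m$, which has mean zero and variance $2m$. Then $\Delta p/p=\mathbb E_P[W\mid Y=y]$. By Cauchy–Schwarz, $\int\sqrt{pq}\,|\Delta p/p|\le\sqrt{2m}$, and likewise for $q$. This proves the first bound.

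For the second, $G\le2\|y-f_P\|^2+2\|y-f_Q\|^2$. Since $y-f_P(y)=\mathbb E_P[N\mid Y=y]$, Jensen's inequality gives
$$\int p\,e^{\|y-f_P\|^2/4}\le\mathbb E\,e^{\|N\|^2/4}=2^{m/2}.$$
The same holds for $q$, and Cauchy–Schwarz finishes the proof. □

The first bound controls only the mean of $G$. We will show that, for models of bounded width, $G$ has exponential tails at the same scale $\sqrt m$.

### 4.3 Splitting the model

**Definition 2.** *A* **tree pair** *consists of a finite tree with a variable of at most $M$ states at each node, a list of signals, and two priors $P$ and $Q$. Each signal is a real function of one node's variable. Each prior is a product of nonnegative functions of the nodes and edges. For fixed $M$ and $t\ge0$, define*
$$\Phi(m,t)=\sup\int\sqrt{pq}\;e^{tG},$$
*where the supremum is over all tree pairs with at most $m$ signals.*

Taking $P=Q$ shows that $\Phi\ge1$.

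**Proposition 4.** *For positive integers $k$ and $b$, we have $\Phi(kb,t)\le M^{k-1}\,\Phi(b,t)^{2k-1}$.*

*Proof.* Root the tree. Repeatedly mark a lowest node whose remaining subtree carries more than $b$ signals, and delete that subtree. At most $k-1$ nodes are marked, and each component of the unmarked nodes carries at most $b$ signals.

Form one group from the signals of each component, and one from each single signal at a marked node. Merge groups as long as some two of them have at most $b$ signals together. If two or more groups remain, their average size exceeds $b/2$. So at most $2k-1$ groups remain.

Let $z$ and $z'$ be assignments to the marked nodes with $P(z)Q(z')>0$. Define $p_z$, $q_{z'}$ and $G_{zz'}$ from the priors $P(\cdot\mid z)$ and $Q(\cdot\mid z')$. Both conditional priors factorize over the tree, and both make the groups independent. Hence $p_z$ and $q_{z'}$ are products over the groups, while $G_{zz'}$ is a sum over them. It follows that
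$$\int\sqrt{p_zq_{z'}}\;e^{tG_{zz'}}\le\Phi(b,t)^{2k-1}.\tag{1}$$

The mean $f_P(y)$ is the average of the conditional means with weights $P(z\mid y)$, and similarly for $Q$. By convexity,
$$e^{tG(y)}\le\sum_{z,z'}P(z\mid y)\,Q(z'\mid y)\,e^{tG_{zz'}(y)}.$$
A probability is at most its square root, so Bayes' rule gives
$$\sqrt{p(y)q(y)}\;P(z\mid y)\,Q(z'\mid y)\le\sqrt{P(z)Q(z')}\,\sqrt{p_z(y)q_{z'}(y)}.$$
Now integrate and apply (1). Each of $\sum_z\sqrt{P(z)}$ and $\sum_{z'}\sqrt{Q(z')}$ is at most $M^{(k-1)/2}$. □

### 4.4 The square-root law

Iterating Proposition 4 alone gives a bound exponential in $m$. The remedy is to shrink $t$ by a constant factor each time $m$ doubles, and to use the first moment of $G$ to bring $\Phi$ back down to $2$.

**Proposition 5.** *Let $\delta=8^{-4}M^{-3}$. If $m$ is a power of two, then $\Phi(m,\delta/\sqrt m)\le2$.*

*Proof.* The case $m=1$ follows from the second bound of Proposition 3. Assume the claim for $m$, and put $t=\delta/\sqrt m$. For a tree pair with at most $2m$ signals, Propositions 4 and 3 give
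$$\int\sqrt{pq}\;e^{tG}\le8M,\qquad\int\sqrt{pq}\;tG\le8\delta .$$
For $x\ge0$ we have $1-e^{-3x/4}\le\min(1,x)\le x^{1/4}$, and so $e^{3x/4}\le1+x^{1/4}e^{3x/4}$. By Hölder's inequality,
$$\int\sqrt{pq}\;e^{3tG/4}\le1+(8\delta)^{1/4}(8M)^{3/4}=2 .$$
Since $3/4>1/\sqrt2$, the claim holds for $2m$. □

**Proposition 6 (mismatch at a fixed noise level).** *For a tree pair with $n$ signals, let $D=D(p\,\|\,q)$ be the divergence between the two laws of the measurements. Then, for an absolute constant $C$,*
$$R(P,Q)\le C\,M^3\log(4M)\left(\sqrt{n(1+D)}+D\right).$$

*Proof.* Let $k=\lfloor D\rfloor+1$, let $b\ge1$ be the least power of two with $kb\ge n$, and put $t=\delta/\sqrt b$. Jensen's inequality and Propositions 4 and 5 give
$$e^{tR(P,Q)-D/2}\le\mathbb E_P\exp\left(tG-\tfrac12\log\tfrac pq\right)=\int\sqrt{pq}\;e^{tG}\le(4M)^k .$$
Hence $R(P,Q)\le\delta^{-1}\big(\frac12+\log 4M\big)\,k\sqrt b$. Finally, $b\le\max(1,2n/k)$ and $k\le1+D$. □

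The bound does not depend on the signal values, the transition probabilities, or the size and degrees of the tree. It applies to any mismatch between two models on the same tree, including errors from learning or rounding the factors. For lost factors it gives the main result.

**Proposition 7 (square-root law).** *For a discrete prior and either flattening,*
$$R(P,Q)\le C_{v,w}\left(\sqrt{rn}+r\right).$$

*Proof.* If $r=0$ then $Q=P$. Otherwise, extend $Q$ by making the variables outside $\mathbf V$ independent and uniform. Regard each clique of $\mathcal T$ as one variable with at most $M=v^{w+1}$ states, and enforce agreement on separators by edge functions. By Proposition 1(a), this gives a tree pair. By Proposition 1(c) and data processing, $D\le(w+1)r\log v$. Apply Proposition 6. □

For $r\le n$, the regret per sensor is thus $O(\sqrt{r/n})$, which establishes graceful degradation.

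These bounds also quantify the replication strategy of [1]. Suppose that a network of $n_0$ nodes stores each of at most $n_0$ marginals at $k$ nodes. Suppose that nodes fail independently with probability $\pi$, and that the survivors can always communicate. Then $\mathbb E\,r\le n_0\pi^k$. The expected regret is therefore $O(n_0\pi^k)$ for Gaussian priors and $O(n_0\pi^{k/2})$ for discrete ones.

## 5 Worst-case networks

We now show that no other way of using the surviving factors improves the exponent. The plan is to build a model of constant width in which one hidden bit is worth nearly $\sqrt n$ in squared error, and then to lose the factor that would reveal it.

The model is a bit channel of a polar code [10] with large random kernels. That such kernels polarize at nearly the optimal speed is due to Fazeli et al. [11] for erasures, and to Guruswami, Riazanov and Ye [12] and Wang and Duursma [13] for more general channels. Proposition 9 is a version of their result, and its proof follows their ideas. The pairing of a conservation law with a sharp threshold is familiar from coding theory [14].

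In this section $C$ denotes an absolute constant, and $\operatorname{mmse}(T\mid\cdot)$ is the total squared error of the conditional mean.

### 5.1 The value of one bit

**Definition 3.** *A* **gadget** *of size $m$ is a uniformly random signal $T\in\{-1,1\}^m$, together with a vector $F$ and a bit $Z$ that are functions of $T$. The bit is uniform and independent of $F$. The* **value** *of the gadget is*
$$\Gamma=\operatorname{mmse}(T\mid Y,F)-\operatorname{mmse}(T\mid Y,F,Z).$$
*With $\eta=\Pr\{Z=1\mid Y,F\}$, set*
$$B=2\,\mathbb E\sqrt{\eta(1-\eta)},\qquad S=\mathbb E(1-2\eta)^2,\qquad\mu=\min(B,S).$$

Thus $\mu$ is small when the bit is nearly determined or nearly hidden. In either case the bit is worth little.

**Proposition 8.** *Every gadget satisfies $\Gamma\le C\sqrt{m\mu}$.*

*Proof.* Differentiating Tweedie's formula gives $\operatorname{tr}\operatorname{Cov}(T\mid Y=y)=m+\Delta\log p(y)$. Apply this given $F$ and given $(F,Z)$, and subtract. Two Gaussian integrations by parts in $N$, as in [15], then yield
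$$\Gamma=-\mathbb E\big[\Delta_y\log P(Z\mid y,F)\big|_{y=Y}\big]=-\mathbb E\big[W\log P(Z\mid Y,F)\big].$$
Since $\mathbb EW=0$, we may also replace $P(Z\mid Y,F)$ by twice its value. Apply Cauchy–Schwarz to both versions, using the elementary bounds
$$\eta\log^2\eta+(1-\eta)\log^2(1-\eta)\le C\sqrt{\eta(1-\eta)},$$
$$\eta\log^2(2\eta)+(1-\eta)\log^2(2-2\eta)\le C(1-2\eta)^2 .$$
They give $\Gamma\le C\sqrt{mB}$ and $\Gamma\le C\sqrt{mS}$. □

### 5.2 Concentrating the value

Take $\ell$ independent copies of a gadget, with bits $\mathbf Z=(Z_1,\dots,Z_\ell)$. Choose an invertible $\ell\times\ell$ matrix $K$ over $\mathbb F_2$, and put $U=K\mathbf Z$. This defines $\ell$ **children** of size $\ell m$. Each has the concatenated signal. Child $j$ has the vector $(F_1,\dots,F_\ell,U_{<j})$ and the bit $U_j$. The values of the children telescope:
$$\sum_{j=1}^\ell\Gamma_j=\ell\,\Gamma.\tag{2}$$
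So the average value is conserved, while $\mu$ can be made small for most children.

**Proposition 9.** *For each $\alpha\in(0,1)$ there is an $\ell\ge16$ such that every gadget admits a matrix $K$ with*
$$\frac1\ell\sum_j\mu_j^\alpha\le\ell^{-1/2+2\alpha}\,\mu^\alpha .$$

*Proof.* Choose $K$ uniformly among the invertible matrices. Let $O$ denote the measurements and the vectors $F$ of all the copies, and let $|x|$ denote Hamming weight.

*Case 1: $\mu=B\le1/\ell$.* The number $B_j$ is the expected square root of the posterior odds against the true value of $U_j$. Any vector consistent with $U_{<j}$ but not with $U_j$ has the form $\mathbf Z+x$, where $x\ne0$ is annihilated by the first $j-1$ rows of $K$. Summing over all such $x$,
$$B_j\le\sum_x\mathbb E\sqrt{P(\mathbf Z+x\mid O)/P(\mathbf Z\mid O)}=\sum_xB^{|x|}.$$
A fixed $x\neq0$ occurs with probability at most $2^{1-j}$. Hence
$$\mathbb E_KB_j\le2^{1-j}\big((1+B)^\ell-1\big)\le4\cdot2^{-j}\ell B .$$

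*Case 2: $\mu=S\le1/\ell$.* Let $I_j=j\log2-H(U_{\le j}\mid O)$. Pinsker's inequality and the chain rule give $S_j\le2I_j$. By Parseval's identity,
$$I_j\le2^j\,\mathbb E\sum_uP(U_{\le j}=u\mid O)^2-1=\sum_xS^{|x|},$$
where $x$ ranges over the nonzero vectors spanned by the first $j$ rows. A fixed $x\neq0$ occurs with probability at most $2^{j-\ell}$. Hence $\mathbb E_KS_j\le4\cdot2^{j-\ell}\ell S$.

In both cases, Jensen's inequality and a geometric sum bound the expected average of $\mu_j^\alpha$ by $O_\alpha(\ell^{\alpha-1})\,\mu^\alpha$.

*Case 3: $\mu>1/\ell$.* Two distinct vectors give the same $U_{\le j}$ with probability at most $2^{-j}$. Moving the expectation over $K$ inside the logarithm, we obtain
$$\mathbb E_KH(\mathbf Z\mid O,U_{\le j})\le\mathbb E\log\left(1+\frac{2^{-j}}{P(\mathbf Z\mid O)}\right),\qquad\mathbb E_KI_j\le\mathbb E\log\left(1+2^jP(\mathbf Z\mid O)\right).$$

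The variable $-\log P(\mathbf Z\mid O)$ is a sum of $\ell$ independent copies of $\iota=-\log P(Z\mid Y,F)$. Since $\iota\ge0$ and $\mathbb Ee^{\iota/2}\le\sqrt2$, we have $\mathbb Ee^{\pm t(\iota-\mathbb E\iota)}\le e^{Ct^2}$ for $0\le t\le\frac14$. Put $j_*=\ell\,\mathbb E\iota/\log2$, and use $\log(1+x)\le x^t/t$ with $t=\ell^{-1/2}$. The two expectations above are then at most
$$C\sqrt\ell\;2^{-(j-j_*)/\sqrt\ell}\qquad\text{and}\qquad C\sqrt\ell\;2^{-(j_*-j)/\sqrt\ell},$$
respectively.

The binary entropy of $\eta$, in bits, is at least $4\eta(1-\eta)$. Hence $B_j^2\log2\le H(\mathbf Z\mid O,U_{<j})$. Using this for $j>j_*$, and $S_j\le2I_j$ for $j\le j_*$, we get
$$\mathbb E_K\,\mu_j^2\le C\sqrt\ell\;2^{-|j-j_*|/\sqrt\ell}.\tag{3}$$
By Jensen's inequality, the expected average of $\mu_j^\alpha$ is $O_\alpha(\ell^{-1/2+\alpha/4})$. Since $\mu>1/\ell$, this is at most $O_\alpha(\ell^{-1/2+5\alpha/4})\,\mu^\alpha$.

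In all three cases, some $K$ meets the stated bound once $\ell$ is large in terms of $\alpha$ alone. □

### 5.3 A lower bound for every rule

**Proposition 10.** *For every $\varepsilon\in(0,\frac12)$ there are $w$ and $c>0$ with the following property. For all $1\le r\le n/2$, there is a finite family of priors on binary variables, sharing a junction tree of width at most $w$, $n$ sensors, $r$ lost cliques and all surviving marginals, such that every rule has regret at least*
$$c\,r\,(n/r)^{1/2-\varepsilon}$$
*on some member of the family.*

*Proof.* Take $\alpha=\varepsilon/4$, and take $\ell$ from Proposition 9. Start with the gadget of size one in which $Z$ encodes the sign of $T$ and $F$ is empty. Its value is a constant $\gamma>0$. Form children for $h$ generations, choosing each matrix by Proposition 9. This gives $m=\ell^h$ gadgets of size $m$.

Their average value is $\gamma$, by (2). Their average $\mu^\alpha$ is at most $m^{-1/2+2\alpha}$, so by Markov's inequality at most a fraction $m^{-1/2+\varepsilon}$ of them have $\mu>m^{-2}$. The others have value at most $Cm^{-1/2}$, by Proposition 8. For large $h$, some gadget therefore has value at least $\frac\gamma2m^{1/2-\varepsilon}$. For every $h$, some gadget has value at least $\gamma$. So there is a constant $c'>0$ such that every generation contains a gadget of value at least $c'm^{1/2-\varepsilon}$.

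The value is an average over $F$. Fix an outcome of $F$ whose conditional value $\Gamma'$ is at least the average. The bit $Z$ remains uniform. The bits in the recursive construction lie on a complete $\ell$-ary tree, with $Z$ at the root and the signals at the leaves. Their law is uniform subject to linear constraints, each involving one node and its children. This is a model of width at most $\ell$.

Add a bit $Z'=Z\oplus\theta$, where $\theta\in\{0,1\}$, and a sensor with signal $a(-1)^{Z'}$. Attach the cliques $\{Z,Z'\}$ and $\{Z'\}$, and let $\{Z,Z'\}$ be lost. No surviving marginal depends on $\theta$.

Exact inference knows $\theta$. As $a\to\infty$, its error on the signals of the gadget tends to $\operatorname{mmse}(T\mid Y,Z)$. If $\theta$ is uniformly random, then $Z'$ is independent of the gadget, so any rule has average error at least $\operatorname{mmse}(T\mid Y)$ on those signals. On the added sensor, no rule beats exact inference. For large $a$, the average regret is thus at least $\Gamma'/2$.

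Finally, take $r$ independent copies with independent bits $\theta$, joined through empty separators. Choose the largest $m=\ell^h$ with $r(m+1)\le n$, so that $m\ge n/(2r\ell)$, and give any remaining sensors the signal zero. The other copies carry no information about a given copy, so the average regret is at least $r\Gamma'/2$. □

The surviving cliques in this construction have a junction tree. So Propositions 7 and 10 both apply to the unmodified algorithm of [1] on these models.

### 5.4 Models of unbounded width

The same construction shows that the width cannot be dropped from Proposition 7, nor the number of states from Proposition 6.

**Proposition 11.** *If the surviving cliques may be arbitrarily large, then $O(\sqrt n\log n)$ lost cliques, each on two bits, can force every rule to have regret $\Omega(n)$.*

*Proof.* Apply one step of the construction to the gadget of size one, with $\ell$ large. Let $\mathcal J$ be the set of indices within $10\sqrt\ell\log_2\ell$ of $j_*$. By (3) and Proposition 8, some $K$ has $\sum_{j\notin\mathcal J}\Gamma_j=o(1)$. By (2), revealing the bits $U_j$ for $j\in\mathcal J$, given the earlier ones, lowers the error by $\gamma\ell-o(1)$.

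Fix an outcome of the earlier bits for which this decrease is at least its average. Put the signals and the bits $U_j$ in one surviving clique. For each $j\in\mathcal J$, attach a lost clique and a sensor to $U_j$ as in Proposition 10. The same averaging over the bits $\theta$ gives regret $\Omega(\ell)$, with $n=\ell+|\mathcal J|$ sensors. □

## 6 Conclusions

Flattening the surviving marginals degrades gracefully, at a rate that depends on the kind of prior. With $r\le n$ lost factors, the excess error per sensor is $O(r/n)$ for Gaussian models and $O(\sqrt{r/n})$ for discrete ones. Neither exponent can be improved, uniformly over fixed widths, by any rule. Bounded width is usually assumed to make inference tractable, and Propositions 7 and 11 show that it also limits the statistical damage done by failures.

Our results concern converged beliefs and additive Gaussian noise. When the surviving cliques have no junction tree, they cover the top-down order of combination only. Two questions remain open. The first is the exact exponent at a fixed width, since the width in Proposition 10 grows as $\varepsilon\to0$. The second is the total error before convergence, when different nodes flatten different sets of factors.
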